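# ON THE EXACT WORST CASE OF THE SAMPLE EMPIRICAL PROCESS UNDER DRAW-BY-DRAW DESIGNS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We draw $n$ units with replacement from a population of size $N$ generated by the uniform law on $[0,1]^d$, where $n/N\to f\in(0,\infty)$. The selection probabilities may depend on earlier draws. Suppose that the weights have average conditional variance at most $\Delta$, that they never exceed $B$, and that $K=\min\{B/\Delta,\sqrt{n/\Delta}\}\to\infty$. Put $a_N=\sqrt{(d/2)\Delta\log K}$. If $a_N\to\infty$, the worst-case Kolmogorov-Smirnov statistic of the weighted distribution function is $(1+o_P(1))a_N$. If $a_N\to a<\infty$, the finite dimensional limits are those of equal probability sampling, but the worst-case limit law of the statistic is shifted by exactly $a$. The process is tight for all such designs if and only if $a_N\to0$.

**RÉSUMÉ.** Pour des tirages successifs avec remise, et sous les hypothèses ci-dessus, nous déterminons le pire comportement asymptotique de la statistique de Kolmogorov-Smirnov pondérée, avec sa constante exacte.

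## 1. INTRODUCTION

Confidence bands and goodness-of-fit tests for survey data rest on the weak convergence of the sample empirical process. Rubin-Bleuer (2003) studied this convergence in a joint design-model space. She used the definition of Hájek (1981), in which a sample is a sequence of units drawn one by one. Her theorem for sampling with replacement keeps the probabilities $p_j$ fixed from draw to draw, and her condition $C_1$ bounds both the mean and the maximum of $1/(np_j)$. Only the mean appears in the limiting covariance.

In this paper we ask how far the two bounds can be relaxed when the probabilities may change from draw to draw. Let $\Delta$ bound the average conditional variance of the weights, and let $B\le\infty$ bound the weights themselves. We assume a uniform model on $[0,1]^d$, a positive limiting sampling fraction, and $K=\min\{B/\Delta,\sqrt{n/\Delta}\}\to\infty$. The answer is then governed by the single number

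$$a_N=\sqrt{\tfrac d2\,\Delta\log K}.$$

For example, take $d=1$ and $B=\infty$. If $\Delta$ is fixed, the worst uniform error is asymptotically $\frac12\sqrt{\Delta\log n/n}$. If $\Delta\log n\to4a^2>0$, the design effect tends to one and the finite dimensional limits are those of equal probability sampling. Yet a design that consults only the values already observed can add $a$ to the limit of the Kolmogorov-Smirnov statistic, and no design can add more.

Functional limit theorems for designs without replacement were later obtained by Boistard, Lopuhaä and Ruiz-Gazen (2017) and by Han and Wellner (2021). Han (2026) corrects the latter paper, and uses correlated inclusion indicators to give an example of finite dimensional convergence without tightness. These papers have bounded weights. For adaptively collected data, Bibaut et al. (2021) prove maximal inequalities in terms of bounds on the weights. Mineiro and Howard (2023) allow unbounded weights, and obtain bands that depend on the sum of squared weights and on a logarithmic factor from a union bound. To our knowledge, the exact constant, the shifted limit law and designs attaining them are new.

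The use of bisection against half-lines is well known; see Rakhlin, Sridharan and Tewari (2015), Ben-Eliezer and Yogev (2020), and Haghtalab, Roughgarden and Shetty (2021). To reach the exact constant we use instead the posterior median scheme of Horstein (1963) from feedback coding. Gretta and Price (2023) use such a scheme to obtain sharp constants in noisy search. Our upper bound borrows the exponential weights argument (Cesa-Bianchi and Lugosi (2006), Theorem 2.2).

Section 2 defines the designs and states the conditions. Section 3 proves the upper bound. Section 4 constructs designs that attain it and deduces the criterion for tightness. A standard chaining estimate is proved in the Appendix.

## 2. DRAW-BY-DRAW DESIGNS IN THE PRODUCT SPACE

Fix $d\ge1$. Let $X^N=(X_1,\dots,X_N)$ be independent and uniform on $[0,1]^d$, with distribution function $F$. The prior information $Z^N$ may have any joint law with $X^N$. Let $Q$ be the uniform probability on $U=\{1,\dots,N\}$, and write $Q(\varphi;S)=Q(\varphi1_S)$. With inequalities read coordinatewise, put

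$$A_t=\{j:X_j\le t\},\qquad \mathcal A=\{A_t:t\in[0,1]^d\},\qquad F_N(t)=Q(A_t).$$

We discard the null event on which some coordinate has ties or takes the value zero.

**Definition 2.1. Draw-by-draw design.** The sample is a sequence of labels $J_1,\dots,J_n$. Let $\mathcal F_k$ be generated by $X^N,Z^N,J_1,\dots,J_k$. A design specifies probabilities

$$p_k(j)=P(J_k=j\mid\mathcal F_{k-1})>0,\qquad j\in U.$$

It is *adaptive* if $p_k$ depends only on the labels and $X$-values of the units already drawn. The weights are $w_k(j)=1/(Np_k(j))$ and $W_k=w_k(J_k)$.

Throughout, $P$ and $E$ refer to the product of the model and the design. For every $\mathcal F_{k-1}$-measurable function $\varphi$ on $U$,

$$E[W_k\varphi(J_k)\mid\mathcal F_{k-1}]=Q(\varphi),\qquad E[W_k^2\varphi(J_k)\mid\mathcal F_{k-1}]=Q(w_k\varphi).\tag{2.1}$$

Since $Q(1/w_k)=1$, the average conditional variance of the weights is

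$$D_N=\frac1n\sum_k\big(Q(w_k)-1\big)=\frac1n\sum_kQ\Big(\frac{(w_k-1)^2}{w_k}\Big).\tag{2.2}$$

**Definition 2.2. Sample empirical process.** We set

$$\hat F_N(t)=\frac{\sum_kW_k1\{X_{J_k}\le t\}}{\sum_kW_k},\qquad\hat\alpha_N=\sqrt n\,(\hat F_N-F).$$

Let $\Delta=\Delta_N>0$ and $B=B_N\in[1,\infty]$ be non-random. We use the following conditions.

$C_0$: $\ n/N\to f\in(0,\infty)$.

$C_{\rm mean}$: $\ D_N\le\Delta$ almost surely.

$C_{\max}$: $\ \max_{k,j}w_k(j)\le B$ almost surely.

$C_K$: $\ K=\min\{B/\Delta,\sqrt{n/\Delta}\}\to\infty$.

We assume $C_0$ and $C_K$ from now on. We denote by $\mathcal D$ the class of sequences of designs satisfying $C_{\rm mean}$ and $C_{\max}$, and we put

$$\ell=\log K,\qquad a_N=\sqrt{d\Delta\ell/2}.$$

Let $G$ be the continuous centered Gaussian process with covariance $(1+f)\{F(t\wedge t')-F(t)F(t')\}$. It is the limit of $\hat\alpha_N$ under equal probabilities. We write $\|\cdot\|$ for the supremum norm. Weak convergence ($\Rightarrow$) and asymptotic tightness refer to this norm, as in van der Vaart and Wellner (1996). Constants $C$ depend only on $d$. All results also hold along subsequences of $N$.

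**Remark 2.1.** For fixed probabilities, $w(j)=(n/N)/(np_j)$. Thus $C_{\rm mean}$ and $C_{\max}$ are almost sure, quantitative versions of the two bounds in Rubin-Bleuer's condition $C_1$. The quantity $1+D_N$ is a predictable version of the design effect of unequal weighting (Kish (1965)). Condition $C_K$ always holds if $\Delta\to0$. If $B=\infty$, it says that $\Delta=o(n)$.

**Definition 2.3. Layers.** For $0\le x\le y\le\infty$, let $S_k=\{j:x<w_k(j)\le y\}$ and

$$M_{x,y}(A)=\frac1{\sqrt n}\sum_k\big[W_k1\{J_k\in A\cap S_k\}-Q(A\cap S_k)\big],\qquad A\subset U.$$

By (2.1) this is a sum of martingale differences. We regard it as a function of $t$ through $A=A_t$.

For $L\ge2$, (2.2) gives

$$\frac1n\sum_kQ(w_k;w_k>L)\le\Big(\frac L{L-1}\Big)^2\Delta\le4\Delta.\tag{2.3}$$

Put $\beta_L=M_{0,L}+\sqrt n(F_N-F)$. Then $\hat\alpha_N=\beta_L+M_{L,\infty}-\hat F_N\,M_{0,\infty}(U)$, and $EM_{0,\infty}(U)^2=ED_N\le\Delta$. Hence

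$$\|\hat\alpha_N-\beta_L-M_{L,\infty}\|=O_P(\sqrt\Delta)=o_P(a_N).\tag{2.4}$$

**Definition 2.4. Grids.** A member of $\mathcal A$ is specified by $d$ upper bounds in $\{0,\dots,N\}$, one for the rank in each coordinate. Let $\mathcal A_i$ consist of the members whose bounds all have the form $\lfloor jN2^{-i}\rfloor$, $0\le j\le2^i$.

These families increase with $i$, and $|\mathcal A_i|\le(2^i+1)^d$. Rounding the bounds of $A\in\mathcal A$ down and up gives sets $A_i^-\subset A\subset A_i^+$ in $\mathcal A_i$. Each differs from $A$ by a set of $Q$-measure at most $d2^{-i}$. As the weights are positive, every layer $M$ satisfies

$$M(A_i^-)-d\sqrt n\,2^{-i}\le M(A)\le M(A_i^+)+d\sqrt n\,2^{-i}.\tag{2.5}$$

The Appendix shows that for any design, any $n$ and $N$, $1\le y\le n$ and $0<\delta\le1$,

$$E\max_{\substack{A,A'\in\mathcal A\\Q(A\triangle A')\le\delta}}|M_{x,y}(A)-M_{x,y}(A')|\le C\Big(\sqrt{y\delta\log\frac e\delta}+\frac y{\sqrt n}\log^2\frac{en}y\Big).\tag{2.6}$$

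## 3. A GLIVENKO-CANTELLI BOUND WITH ITS CONSTANT

We first dispose of the bounded weights.

**Lemma 3.1.** *Take any sequence in $\mathcal D$ and fix $L\ge2$. Then $\|\beta_L\|=O_P(1)$, and $\beta_L$ is asymptotically equicontinuous on $[0,1]^d$. If $\Delta\to0$, then $\beta_L\Rightarrow G$, and the finite dimensional distributions of $\hat\alpha_N$ converge to those of $G$.*

**Proof:** We have $Q(A_t\triangle A_{t'})=F_N(t)+F_N(t')-2F_N(t\wedge t')$, and $\|F_N-F\|\to0$ in probability. So (2.6) gives boundedness and equicontinuity for $M_{0,L}$. Donsker's theorem gives them for $\sqrt n(F_N-F)$.

Now let $\Delta\to0$. By (2.2) and the Cauchy-Schwarz inequality,

$$\frac1n\sum_kQ|w_k-1|\le\sqrt{\Delta(1+\Delta)}\to0.$$

The predictable covariance of $M_{0,L}(A_t)$ and $M_{0,L}(A_{t'})$ is

$$\frac1n\sum_k\big[Q(w_k;A_{t\wedge t'}\cap S_k)-Q(A_t\cap S_k)Q(A_{t'}\cap S_k)\big],\qquad S_k=\{w_k\le L\}.$$

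By the preceding bound and (2.3), it tends in probability to $F(t\wedge t')-F(t)F(t')$.

The $N$ terms of $\sqrt n(F_N-F)$, followed by the $n$ terms of $M_{0,L}$, form one martingale difference array with increments $O(n^{-1/2})$. Its predictable covariance tends to the covariance of $G$. The martingale central limit theorem and equicontinuity give $\beta_L\Rightarrow G$. The last assertion follows from (2.4), since $EM_{L,\infty}(A_t)^2\le4\Delta$. •

**Theorem 3.1. Upper Bound.** *Under $C_0$ and $C_K$, every sequence of designs in $\mathcal D$ has the following properties.*

*(i) If $a_N\to\infty$, then $\|\hat\alpha_N\|\le(1+o_P(1))\,a_N$.*

*(ii) If $a_N\to a<\infty$, the finite dimensional distributions of $\hat\alpha_N$ converge to those of $G$, and for every real $x$,*

$$\limsup_NP(\|\hat\alpha_N\|\ge x)\le P(\|G\|+a\ge x).$$

*(iii) If $a_N\to0$, then $\hat\alpha_N\Rightarrow G$.*

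**Proof:** Put $\kappa_L=\frac L{L-1}\sqrt{1+3/L}$. Suppose for the moment that, for each fixed $L\ge2$,

$$\|M_{L,\infty}\|\le(\kappa_L+o_P(1))\,a_N.\tag{3.1}$$

By (2.4) we then have $\|\hat\alpha_N-\beta_L\|\le(\kappa_L+o_P(1))a_N$. If $a_N$ is bounded then $\Delta\to0$, because $\ell\to\infty$. All three statements now follow from Lemma 3.1, since $\kappa_L\downarrow1$ as $L\to\infty$. We prove (3.1) in three steps.

*Step 1: reduction to a grid.* Let $i=\lceil\log_2(K\ell^3)\rceil$ and $z=\sqrt{n/\Delta}\,/K\ge1$. We claim that

$$\|M_{L,\infty}\|\le\max_{A\in\mathcal A_i}|M_{L,\infty}(A)|+O_P(\sqrt\Delta).\tag{3.2}$$

If $z\le\ell^3$, then $\sqrt n\,2^{-i}\le\sqrt\Delta$, and (3.2) follows from (2.5).

If $z>\ell^3$, then $B=\Delta K\le n$, and $M_{L,\infty}$ is either zero or equal to $M_{L,B}$. Apply (2.6) with $y=B$ and $\delta=d2^{-i}$. Since $B/\sqrt n=\sqrt\Delta/z$ and $n/B=Kz^2$, its right side is at most

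$$C\sqrt\Delta\,\Big(\frac1\ell+\frac{(1+\ell+2\log z)^2}z\Big)=O(\sqrt\Delta).$$

This proves (3.2).

*Step 2: the largest weights.* Let $y=\max\{L,\sqrt{n\Delta}\,\ell^{-1/4}\}$. By (2.1) and (2.3),

$$E\|M_{y,\infty}\|\le\frac2{\sqrt n}\sum_kE\,Q(w_k>y)\le\frac{8\sqrt n\,\Delta}y\le8\sqrt\Delta\,\ell^{1/4}=o(a_N).\tag{3.3}$$

It remains to bound $M=M_{L,y}$ on $\mathcal A_i$. We may assume that $y>L$, for otherwise $M=0$.

*Step 3: exponential weights.* Let $\mathcal B$ consist of the members of $\mathcal A_i$ and their complements. Then

$$\log|\mathcal B|\le H:=\log\big(2(2^i+1)^d\big)=(d+o(1))\ell.$$

Write $S_k=\{L<w_k\le y\}$, $Y_k=W_k1\{J_k\in S_k\}$ and $q_k=Q(S_k)$. Let $\xi_k(A)$ be the $k$th increment of $M(A)$. For every $A$ it lies in $[-q_k/\sqrt n,\,Y_k/\sqrt n]$.

Fix $\lambda>0$, and let $\mu_k$ be the probability on $\mathcal B$ proportional to $\exp(\lambda\sum_{k'<k}\xi_{k'}(A))$. Hoeffding's lemma states that $\log\mu(e^{\lambda\xi})\le\lambda\mu(\xi)+\lambda^2c^2/8$ when $\xi$ takes values in an interval of length $c$. We apply it to $\mu_k$, separately for each outcome of the sample, and obtain

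$$\log\Big(\frac1{|\mathcal B|}\sum_{A\in\mathcal B}e^{\lambda M(A)}\Big)=\sum_k\log\mu_k(e^{\lambda\xi_k})\le\lambda\sum_k\mu_k(\xi_k)+\frac{\lambda^2\Gamma}8,$$

where $\Gamma=n^{-1}\sum_k(Y_k+q_k)^2$. Since $-M(A)=M(U\setminus A)-M(U)$, it follows that

$$\max_{A\in\mathcal A_i}|M(A)|\le\frac H\lambda+\frac{\lambda\Gamma}8+\sum_k\mu_k(\xi_k)+|M(U)|.\tag{3.4}$$

Now $\sqrt n\,\mu_k(\xi_k)=Y_k\varphi_k(J_k)-Q(\varphi_k;S_k)$, where $\varphi_k(j)=\mu_k\{A:j\in A\}$ is predictable and lies in $[0,1]$. By (2.1) and (2.3), each of the last two terms of (3.4) has second moment at most $4\Delta$.

As $q_k^2\le q_k\le Q(w_k;S_k)/L$, we also have

$$E[(Y_k+q_k)^2\mid\mathcal F_{k-1}]=Q(w_k;S_k)+3q_k^2\le(1+3/L)\,Q(w_k;S_k).$$

So the compensator of $\Gamma$ is at most $\kappa_L^2\Delta$. Since $Y_k+q_k\le2y$, the martingale part of $\Gamma$ has variance at most $4y^2\kappa_L^2\Delta/n=4\kappa_L^2\Delta^2\ell^{-1/2}$. Hence $\Gamma\le(\kappa_L^2+o_P(1))\Delta$.

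With $\lambda=\sqrt{8H/(\kappa_L^2\Delta)}$, the right side of (3.4) is therefore at most

$$(\kappa_L+o_P(1))\sqrt{H\Delta/2}+O_P(\sqrt\Delta)=(\kappa_L+o_P(1))a_N.$$

Together with (3.2) and (3.3), this proves (3.1). •

**Remark 3.1.** Suppose that the same $\mathcal F_0$-measurable probabilities are used at every draw. The draws are then independent given $\mathcal F_0$, and Theorem 2.14.1 of van der Vaart and Wellner (1996) gives $E\|M_{L,\infty}\|\le C\sqrt\Delta$. The logarithm in $a_N$ is thus due to the changing probabilities.

## 4. EXTREMAL DESIGNS AND THE LIMITS OF TIGHTNESS

The extremal design uses equal probabilities for almost all of its draws, and locates the point where the error is then largest. It spends the remaining draws building a narrow peak of height about $a_N$ next to that point.

**Theorem 4.1. Attainment of the Bound.** *Assume $C_0$ and $C_K$, and let $a_N\to a\in(0,\infty]$. There is a sequence of adaptive designs in $\mathcal D$ such that*

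*(i) if $a=\infty$, then $\|\hat\alpha_N\|/a_N\to1$ in probability;*

*(ii) if $a<\infty$, then $\|\hat\alpha_N\|$ converges in law to $\|G\|+a$.*

**Proof:** We take $N$ large, and use equal probabilities for the finitely many other values. Since $\Delta\ell$ is bounded away from zero, $K^2\le n/\Delta=O(n\ell)$. Hence $\ell=O(\log n)$ and $N/K\to\infty$. Define

$$v=\frac\Delta d,\quad r=\Big\lfloor\frac n\ell\Big\rfloor,\quad h=\Big\lceil\frac{N\ell^2}K\Big\rceil,\quad\delta=\frac hN,\quad b=\frac{nv}{r\delta},\quad\rho=\frac\delta b,\quad R=r\rho.$$

Then $\delta\sim\ell^2/K$, $b\sim vK/\ell$ and $R\sim n\ell^2/(vK^2)$. Consequently

$$2<b\le B,\qquad\rho\to0,\qquad R\ge\ell^2/2,\qquad b^2R/n=v.\tag{4.1}$$

Let $S$ be a set of $h$ units. A *draw with window $S$* gives probability $\rho/h$ to each unit of $S$, and probability $(1-\rho)/(N-h)$ to each other unit. The weights are $b$ on $S$ and $(1-\delta)/(1-\rho)\le1$ elsewhere. Thus $Q(w)-1\le\delta b$, and $r$ such draws add at most $r\delta b/n=v$ to $D_N$. Their contribution to $M_{2,\infty}(A)$ is

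$$T(A)=\frac1{\sqrt n}\sum_{k=1}^r\big[b\,1\{J_k\in S_k\cap A\}-Q(S_k\cap A)\big],$$

where we number these draws from $1$ to $r$ and $S_k$ denotes the $k$th window.

We first assume the following statement and deduce the theorem from it.

**(S)** *Given a sign $s\in\{-1,1\}$ and an ordered list of $m\ge N\ell^{-d-1}$ distinct units, one can choose $r$ successive windows inside the list, each determined by the preceding draws, so that*

$$\max_I\,sT(I)\ge(1-o_P(1))\sqrt{v\ell/2}.$$

*Here $I$ runs over the initial segments of the list, and the $o_P(1)$ is uniform in the list and the sign.*

*Step 1: the design.* Make $n_0=n-dr$ draws with equal probabilities, and put

$$\beta^0(t)=\frac1{\sqrt n}\sum_{k\le n_0}\big(1\{X_{J_k}\le t\}-F(t)\big).$$

Let $\nu=\lceil\ell\rceil$, and divide $(0,1]^d$ into $\nu^d$ cells of side $1/\nu$. Let $\mathcal E$ be the event that each cell contains the values of at least $N\ell^{-d-1}$ distinct sampled units.

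The number of distinct sampled labels is $(1-e^{-f}+o_P(1))N$. Given these labels, their values are independent and uniform. Chebyshev's inequality and a union bound over the cells give $P(\mathcal E)\to1$, since $\nu^{2d}/N\to0$. If $\mathcal E$ fails, finish the sample with equal probabilities.

On $\mathcal E$, let $t^*$ maximize $|\beta^0|$ over $\{1/\nu,\dots,(\nu-1)/\nu\}^d$, and choose $s$ so that $s\beta^0(t^*)=|\beta^0(t^*)|$. For $i=1,\dots,d$, consider the cell whose $i$th side is $(t_i^*,t_i^*+1/\nu]$ and whose other sides are $(0,1/\nu]$. The $i$th list consists of the distinct units in this cell that were seen in the first $n_0$ draws, ordered by their $i$th coordinate. Apply (S) to the $d$ lists in turn, with sign $s$.

This design is adaptive, its weights are at most $B$, and $D_N\le dv=\Delta$.

*Step 2: the height of the peak.* Let $\mathcal C=t^*+[0,1/\nu]^d$. For $t\in\mathcal C$, a unit of the $i$th list belongs to $A_t$ exactly when its $i$th coordinate is at most $t_i$. So any choice of one initial segment from each list is realized by a single $t\in\mathcal C$. By (S),

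$$\max_{t\in\mathcal C}\,sM_{2,\infty}(A_t)\ge(1-o_P(1))\,d\sqrt{v\ell/2}=(1-o_P(1))\,a_N.\tag{4.2}$$

The difference $\beta_2-\beta^0$ is the sum of $(dr/\sqrt n)(F_N-F)$ and the last $dr$ terms of $M_{0,2}$. Both have norm $O_P(\sqrt{r/n})=o_P(1)$. For the latter, apply (2.6) to those $dr$ draws, with radius $1$ and $A'=\emptyset$. By the choice of $t^*$ and the equicontinuity in Lemma 3.1,

$$\inf_{t\in\mathcal C}s\beta_2(t)\ge\|\beta_2\|-o_P(1).$$

Combining this with (4.2) and (2.4), we get

$$\|\hat\alpha_N\|\ge\|\beta_2\|+(1-o_P(1))\,a_N.$$

If $a=\infty$, this and Theorem 3.1(i) prove (i). If $a<\infty$, then $\Delta\to0$ and $\beta_2\Rightarrow G$. Thus $\liminf P(\|\hat\alpha_N\|>x)\ge P(\|G\|+a>x)$ for all $x$, and Theorem 3.1(ii) completes the proof of (ii).

It remains to prove (S). We condition on everything that precedes the $r$ draws. All estimates below depend only on $N$ and on the lower bound for $m$.

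*Step 3: the windows.* Define $\varepsilon>0$ by

$$\varepsilon^2R/2=\ell-2\ell^{3/4}.$$

By (4.1), $\varepsilon=O(\ell^{-1/2})$, so we may assume $\varepsilon\le1/2$. We construct positive probability densities $g_k$ on $(0,1)$, starting with $g_0=1$. Let $c_k$ be the median of $g_{k-1}$. Let $S_k$ consist of $h$ consecutive units of the list, including the unit in position $\lceil mc_k\rceil$. This is possible because

$$h/m\le2\ell^{d+3}/K\to0.\tag{4.3}$$

After the draw, set

$$\psi_k=1\{J_k\in S_k\}-\rho,\qquad\sigma_k(x)=\begin{cases}s,&x>c_k,\\-s,&x\le c_k,\end{cases}\qquad g_k=g_{k-1}(1+\varepsilon\sigma_k\psi_k).$$

Since $c_k$ is a median, $\int g_k=1$ for every outcome. The $\psi_k$ are independent and centered, with variance $\rho(1-\rho)$. So for fixed $x$ the sequence $g_k(x)$ is a martingale of mean one.

For the analysis only, we adjoin a variable $\theta$ whose conditional density given all $r$ draws is $g_r$. This does not change the law of the draws. By the martingale property, $(\theta,J_1,\dots,J_k)$ has density $g_k(\theta)$ with respect to the product of Lebesgue measure and the design law. Two facts follow.

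(a) Given $J_1,\dots,J_{k-1}$, the variable $\theta$ has density $g_{k-1}$.

(b) Given $\theta,J_1,\dots,J_{k-1}$, the law of $J_k$ has density $1+\varepsilon\sigma_k(\theta)\psi_k\le2$ with respect to $p_k$.

We write $E_k$ for the conditional expectation in (b).

*Step 4: the gain at $\theta$.* Put

$$T^*=\frac b{\sqrt n}\sum_k\psi_k1\{\theta>c_k\},\qquad\text{so that}\qquad sT^*=\frac b{2\sqrt n}\Big(s\sum_k\psi_k+\sum_k\sigma_k(\theta)\psi_k\Big).$$

The first sum in parentheses is $O_P(\sqrt R)$. By (b), $E_k[\sigma_k(\theta)\psi_k]=\varepsilon\rho(1-\rho)$ and $E_k\psi_k^2\le2\rho$. So the second sum is $\varepsilon R(1-\rho)+O_P(\sqrt R)$. Since $b\sqrt{R/n}=\sqrt v$ and $\varepsilon\sqrt R\sim\sqrt{2\ell}$,

$$sT^*=(1+o_P(1))\sqrt{v\ell/2}.\tag{4.4}$$

*Step 5: the windows are rarely close to $\theta$.* For $|u|\le1/2$ we have

$$(1+u)\log(1+u)\le u+u^2/2+|u|^3,\qquad|\log(1+u)|\le2|u|.$$

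By (b), each increment of $\log g_k(\theta)$ therefore has conditional mean at most $\varepsilon^2\rho(\frac12+\varepsilon)$, and conditional second moment at most $8\varepsilon^2\rho$. Summed over $k\le r$, these bounds are $\ell-2\ell^{3/4}+O(\sqrt\ell)$ and $O(\ell)$ respectively. Doob's inequality gives

$$P\Big(\max_{k\le r}g_k(\theta)\le K'\Big)\to1,\qquad K'=Ke^{-\ell^{3/4}}.\tag{4.5}$$

Let $\chi_k=1\{|\theta-c_k|\le h/m,\ g_{k-1}(\theta)\le K'\}$. By (a) and (4.3),

$$E\chi_k\le2K'h/m\le\eta:=4\ell^{d+3}e^{-\ell^{3/4}}\to0.\tag{4.6}$$

*Step 6: from $T^*$ to $T$.* Let $I(x)$ consist of the first $\lfloor mx\rfloor$ units of the list. Then $T(I(\theta))-T^*=n^{-1/2}\sum_ke_k(\theta)$, where

$$e_k(x)=b\,1\{J_k\in S_k\cap I(x)\}-Q(S_k\cap I(x))-b\,\psi_k1\{x>c_k\}.$$

If $x>c_k+h/m$, then $S_k\subset I(x)$. If $x<c_k-h/m$, then $S_k\cap I(x)=\emptyset$. In both cases $e_k(x)=0$, because $b\rho=Q(S_k)$. On the event in (4.5) we may therefore replace $e_k(\theta)$ by $\chi_ke_k(\theta)$.

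For every $x$, the variable $e_k(x)$ is, up to sign, $b$ times the $p_k$-centered indicator of a subset of $S_k$. Under $p_k$ it has mean zero and variance at most $b^2\rho$. By (b) and the Cauchy-Schwarz inequality,

$$|E_ke_k(\theta)|\le\varepsilon b\rho,\qquad E_ke_k(\theta)^2\le2b^2\rho.$$

The indicator $\chi_k$ is a function of $\theta,J_1,\dots,J_{k-1}$. We split the sum into its compensator and a martingale, and use (4.6) to obtain

$$E\Big|\frac1{\sqrt n}\sum_k\chi_ke_k(\theta)\Big|\le\frac{\eta\varepsilon bR+\sqrt{2\eta b^2R}}{\sqrt n}=\sqrt v\,\big(\eta\varepsilon\sqrt R+\sqrt{2\eta}\big)=o(\sqrt{v\ell}).$$

With (4.4), this gives $sT(I(\theta))=(1+o_P(1))\sqrt{v\ell/2}$. Finally, $\max_IsT(I)$ is at least $sT(I(\theta))$ and is a function of the draws alone. This proves (S), and with it the theorem. •

**Corollary 4.1. Tightness.** *Under $C_0$ and $C_K$, the process $\hat\alpha_N$ is asymptotically tight for every sequence in $\mathcal D$ if and only if $\Delta\log K\to0$. When $B=\infty$, this condition is $\Delta\log n\to0$.*

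**Proof:** Sufficiency is Theorem 3.1(iii). If the condition fails, pass to a subsequence with $a_N\to a\in(0,\infty]$ and take the designs of Theorem 4.1. If $a=\infty$, then $\|\hat\alpha_N\|\to\infty$ in probability. If $a<\infty$, the finite dimensional limits are those of $G$. Tightness would then force $\|\hat\alpha_N\|$ to converge in law to $\|G\|$, whereas its limit is $\|G\|+a$.

When $B=\infty$ we have $\log K=\frac12\log(n/\Delta)$. Either form of the condition forces $\Delta\to0$, and then $\Delta\log(1/\Delta)\to0$, so the two forms are equivalent. •

**Remark 4.1.** Let $d=1$ and $a_N\to a\in(0,\infty)$, and choose $c$ with $P(\|G\|\ge c)=\gamma\in(0,1)$. By Theorem 3.1, the band $\hat F_N\pm(c+a)/\sqrt n$ has asymptotic coverage at least $1-\gamma$ for every sequence in $\mathcal D$. Kolmogorov's distribution function is continuous and strictly increasing on $(0,\infty)$, so by Theorem 4.1 no smaller number can replace $a$.

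**Remark 4.2.** Condition $C_{\rm mean}$ restricts an average over the draws, and our design spends the whole allowance in its last $dr$ draws. The lower bound concerns the weighted estimator $\hat F_N$, and not all estimators of $F$. We have not treated sampling without replacement.

## APPENDIX

We prove (2.6), working conditionally on $\mathcal F_0$. Write $M=M_{x,y}$. We may assume $\delta\ge y/n$. Indeed, the left side increases with $\delta$, and at $\delta=y/n$ the first term on the right is at most the second.

If $Q(A\triangle A')\le u$, the martingale $M(A)-M(A')$ has increments bounded by $2y/\sqrt n$. By (2.1), its predictable variance is at most $yu$. Bernstein's inequality for martingales (Freedman (1975)) gives

$$P(|M(A)-M(A')|\ge\tau)\le2\exp\Big(-\frac{\tau^2}{2yu+4y\tau/(3\sqrt n)}\Big).$$

Let $\omega_i$ be the maximum of $|M(A)-M(A')|$ over pairs in $\mathcal A_i$ with $Q(A\triangle A')\le4d2^{-i}$. There are at most $(2^i+1)^{2d}$ such pairs. A union bound and integration give

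$$E\omega_i\le C\Big(\sqrt{y2^{-i}(i+1)}+\frac{y(i+1)}{\sqrt n}\Big).$$

Put $i_0=\lceil\log_2(1/\delta)\rceil$ and $i_1=\lceil\log_2(n/y)\rceil\ge i_0$. By (2.5),

$$|M(A)-M(A_{i_1}^-)|\le\omega_{i_1}+dy/\sqrt n.$$

Also $|M(A_i^-)-M(A_{i-1}^-)|\le\omega_i$. If $Q(A\triangle A')\le\delta$, the lower approximations of $A$ and $A'$ at level $i_0$ form one of the pairs in $\omega_{i_0}$. Hence the maximum in (2.6) is at most

$$4\sum_{i=i_0}^{i_1}\omega_i+\frac{2dy}{\sqrt n}.$$

Summing the bounds for $E\omega_i$ proves (2.6). •
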